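# Global Convergence of Online BP Training With Dynamic Learning Rate Beyond Square Summability and Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Xu, Huang, and Wang proved that online backpropagation (BP) training with an error-driven learning rate converges to a global minimizer of a convex, differentiable, coercive error, provided that the weight sequence has at most countably many limit points. This paper replaces that a posteriori assumption by conditions that can be checked before training, and dispenses with coercivity, differentiability, and the fixed order of the examples. It is proved that: 1) for convex Lipschitz subanalytic errors, the weights converge to a global minimizer at a polynomial rate under the schedule $m^{-1/2}$, which is not square summable; and 2) for piecewise linear errors, they converge under every vanishing nonsummable schedule. Both statements come from one theorem whose critical decay exponent is exact. Counterexamples show that, in the first statement, subanalyticity cannot be dropped and $1/2$ cannot be lowered.**

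***Index Terms*—Dynamic learning rate, global convergence, incremental subgradient method, Łojasiewicz inequality, online backpropagation (BP) training.**

## I. Introduction

Online BP training corrects the weights after each example, so it is an incremental gradient method for a finite sum of errors. When this sum has many minimizers, convergence of the error does not settle the behavior of the weights, which may travel along the set of minimizers forever. The usual way to exclude this is to make the learning rates $\eta_m$ square summable. That requirement rules out $\eta_m\sim m^{-1/2}$, the standard schedule of nonsmooth convex optimization.

Convergence of the weights has been studied in several settings. For convex, possibly nonsmooth errors, Nedić and Bertsekas [2] proved it for square-summable rates, and for a dynamic rate that uses the exact minimum error. Xu *et al.* [3] treated networks with a hidden layer under square-summable rates. For smooth nonconvex sums, analyses based on the Kurdyka–Łojasiewicz inequality cover $\eta_m\sim m^{-\gamma}$ with $\gamma>1/2$ [4]–[6]; see also [7]. For the subgradient method on nonsmooth semialgebraic functions, convergence is known for steps of order $1/m$ [8], [9]. For convex errors with Lipschitz gradients, the comparison sequence of Mishchenko *et al.* [10] gives a one-cycle inequality with remainder $O(\eta_m^3)$ (see [11, (9)]), from which convergence for cube-summable rates follows. That argument relies on smoothness.

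There are also negative results. Cominetti *et al.* [12] showed that under-relaxed cyclic projections can oscillate when the steps vanish slowly. Kong [13] gave a convex semialgebraic counterexample for mini-batch sampling.

Zhang *et al.* [1] considered a dynamic rate governed by offsets $\delta_m\to0$ with $\sum\delta_m^2=\infty$, and used $\delta_m=m^{-1/2}$ in their experiments. Their main result [1, Theorem 4] gives convergence of the weights if the individual errors are convex with bounded gradients, the total error is coercive, and the weight sequence has at most countably many limit points. Given the other hypotheses, the last one is equivalent to the conclusion. It therefore remains to decide when the weights actually converge.

In this paper, we prove that for convex Lipschitz errors that are subanalytic near one minimizer, the weights converge under $\delta_m\sim m^{-1/2}$, and even under somewhat slower schedules. No coercivity, differentiability, or assumption on the generated sequence is needed. To our knowledge, this is new even for the ordinary subgradient method with steps $m^{-1/2}$ on a convex semialgebraic function. More precisely, we attach an exponent $\theta\in(0,1]$ to the problem, prove convergence for $\delta_m\sim m^{-\gamma}$ when $(1-\theta)/(2-\theta)<\gamma\le1$, and show that convergence can fail at the lower endpoint.

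Section II describes the training procedure, and Section III states the results. The convergence theorems are proved in Section IV, the counterexamples are constructed in Section V, and Section VI concludes.

## II. Online BP Training With Dynamic Learning Rate

Collect the trainable weights in $w\in R^d$, let $E_j(w)$ be the error on the $j$th example, and put
$$E(w)=\sum_{j=0}^{J-1}E_j(w),\qquad E^*=\inf E,\qquad \Omega^*=\{w:E(w)=E^*\}.$$
This is the finite-sum formulation of [1, Remark 2].

*Assumption 1:* Each $E_j:R^d\to R$ is convex and $C_j$-Lipschitz, and $\Omega^*\neq\emptyset$.

Fix $C>0$ with $C\ge\sum_jC_j$. In cycle $m$, the examples are presented according to an arbitrary permutation $\pi_m$ of $\{0,\dots,J-1\}$, and
$$w^{mJ+i+1}=w^{mJ+i}-\eta_m\,g_{m,\pi_m(i)},\qquad g_{m,\pi_m(i)}\in\partial E_{\pi_m(i)}(w^{mJ+i}) \tag{1}$$
for $i=0,\dots,J-1$. Any subgradient may be selected. We write
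$$w_m=w^{mJ},\qquad g_m=(g_{m,0},\dots,g_{m,J-1}),\qquad \Gamma_m=E(w_m)-E^*.$$

The dynamic learning rate of [1], which descends from the target level rules of [2], is
$$\eta_m=\beta_m\frac{E(w_m)-E_m^{lev}}{C^2},\qquad E_m^{lev}=\min_{k\le mJ}E(w^k)-\delta_m, \tag{2}$$
where $0<\underline\beta\le\beta_m\le\overline\beta<2$. We suppose throughout that
$$\delta_m>0,\qquad \delta_m\to0,\qquad \sum_m\delta_m=\infty. \tag{3}$$
These conditions are implied by those of [1]. The minimum in (2) lies between $E^*$ and $E(w_m)$, so
$$\underline\beta\,\delta_m\le C^2\eta_m\le\overline\beta\,(\Gamma_m+\delta_m). \tag{4}$$

*Remark 1:* The proofs use (2) only through (4). Hence the convergence results also hold for prescribed rates $\eta_m$, on taking $\delta_m=C^2\eta_m$ and $\underline\beta=\overline\beta=1$. The case $J=1$ is the ordinary subgradient method.

*Remark 2:* Convexity and bounded gradients are retained from [1, Assumption 2]. They hold, for example, when a linear output layer is trained on fixed hidden units with the hinge, absolute, Huber, or logistic loss, with or without a norm penalty. No claim is made about nonconvex errors.

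## III. Global Convergence Results

We first introduce the exponent that determines which schedules are allowed. Let $\mathcal G$ be the set of tuples $g=(g_0,\dots,g_{J-1})$ with $\|g_j\|\le C_j$, and write $\Sigma g=\sum_jg_j$. For $z\in\Omega^*$, define the Fenchel–Young gap
$$D_z(g)=\sum_j\sup_y\{E_j(z)-E_j(y)+\langle g_j,y-z\rangle\}\in[0,\infty]. \tag{5}$$
Each summand is nonnegative, and $D_z(g)=0$ exactly when $g_j\in\partial E_j(z)$ for all $j$. Further, let
$$\mathcal V=\{a\in R^d: ta\in\partial E(z)\text{ for all real }t\text{ with }|t|\text{ small enough}\},$$
$$F=\{g\in\mathcal G: D_z(g)=0,\ \Sigma g\in\mathcal V\},\qquad s(g)=\min_{a\in F}\sum_j\|g_j-a_j\|.$$
Lemma 1 will show that $\mathcal V$ is a subspace and that $\mathcal V$ and $F$ do not depend on $z$. The tuples in $F$ are the subgradients at a minimizer whose total effect can be canceled by other such subgradients.

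*Definition 1:* The problem has *exponent* $\theta\in(0,1]$ if there are $z\in\Omega^*$ and $K>0$ such that
$$\sum_i\lambda_is(g^i)\le K\Big(\sum_i\lambda_iD_z(g^i)+\Big\|\sum_i\lambda_i\Sigma g^i\Big\|\Big)^{\theta} \tag{6}$$
for every finite family $g^i\in\mathcal G$ and all $\lambda_i>0$ with $\sum_i\lambda_i=1$.

The decay of the offsets is measured by
$$N(t)=\min\{n\ge0:\delta_m\le t\text{ for all }m\ge n\},\qquad H(\varepsilon)=\int_0^\varepsilon\big(tN(t)\big)^{1-\theta}\,dt.$$

In Theorems 1–4, Assumption 1 holds and $\{w^k\}$ is generated by (1)–(3) from an arbitrary initial point.

*Theorem 1:* If the problem has exponent $\theta$ and $H(1)<\infty$, then there is $w^*\in\Omega^*$ such that
$$\lim_{k\to\infty}w^k=w^*.$$
The condition $H(1)<\infty$ is automatic when $\theta=1$. For any $\theta$, it holds when
$$\delta_m=O(m^{-\gamma})\quad\text{with}\quad\gamma>\frac{1-\theta}{2-\theta}. \tag{7}$$

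*Remark 3:* At the excluded value $\theta=0$, inequality (6) is trivial, and $H(1)<\infty$ means $\sum_m(\sup_{i\ge m}\delta_i)^2<\infty$. Thus Theorem 1 interpolates between square summability and no decay condition at all.

The next theorem shows that an exponent can be obtained from the behavior of the errors near a single minimizer. We call a continuous function *subanalytic on a closed ball* if its graph over that ball is a subanalytic set. Functions built from real-analytic functions, finite maxima, and Euclidean norms by sums, products, and compositions have this property on every ball. So do continuous semialgebraic functions.

*Theorem 2:* Let $z\in\Omega^*$ and $r>0$.

1) If every $E_j$ is subanalytic on the ball $\|w-z\|\le r$, then the problem has some exponent $\theta\in(0,1]$.

2) Suppose that every $\partial E_j(z)$ is a polytope and that, for some $q>1$ and $L\ge0$,
$$E_j(z+y)\le E_j(z)+E_j'(z;y)+L\|y\|^q\qquad(\|y\|\le r), \tag{8}$$
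where $E_j'(z;y)$ is the directional derivative. Then the problem has exponent $1-1/q$. If $L=0$, it has exponent $1$.

Combining these theorems gives the main result.

*Theorem 3:* The whole weight sequence converges to a global minimizer in each of the following cases.

1) The $E_j$ are subanalytic on a ball around some minimizer, and $\delta_m=O(m^{-1/2})$. More generally, there is $\gamma_0<1/2$, depending only on the $E_j$, such that $\delta_m=O(m^{-\gamma})$ with any $\gamma>\gamma_0$ suffices.

2) Each $E_j$ is a maximum of finitely many functions with locally Lipschitz gradients, and $\delta_m=O(m^{-\gamma})$ with $\gamma>1/3$.

3) Each $E_j$ is piecewise linear, that is, a maximum of finitely many affine functions. No condition beyond (3) is needed.

*Remark 4:* Theorem 3 reaches the conclusion of [1, Theorem 4] without its Assumption 1 (coercivity) or Assumption 3 (countably many limit points), without differentiability, and for every order of the examples. In exchange, it uses regularity of the errors and, in cases 1) and 2), a bound on $\delta_m$. Theorem 5 shows that restrictions of both kinds are unavoidable. In case 2), we claim novelty only for nonsmooth errors, since the smooth case is accessible by the method of [10], [11].

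The analysis also gives a rate for the weights.

*Theorem 4:* Let the problem have exponent $\theta$, and let $c_1\le\delta_m\sqrt{m+1}\le c_2$ with $c_1,c_2>0$. Suppose that, for some $\alpha\in(0,1]$, every bounded set admits a constant $K$ such that
$$\operatorname{dist}(w,\Omega^*)\le K(E(w)-E^*)^\alpha \tag{9}$$
on that set. Then
$$\|w^k-w^*\|=O\big(k^{-\alpha/2}+k^{-\theta/(4-2\theta)}\big).$$
In particular, the rate is polynomial if the $E_j$ are subanalytic on every ball, and it is $O(k^{-1/2})$ if they are piecewise linear.

*Theorem 5:* In each of the following cases there are a coercive problem with $J=1$ satisfying Assumption 1, and a run of (1)–(3), for which the weights do not converge.

1) The numbers $\theta\in(0,1)$ and $0<\gamma\le(1-\theta)/(2-\theta)$ are prescribed, $\delta_m\asymp m^{-\gamma}$, $d=2$, and the problem has exponent $\theta$. It is semialgebraic if $\theta$ is rational.

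2) The offsets are $\delta_m=36(m+1)^{-1/2}$, and $d=5$.

*Remark 5:* By case 1), the threshold in (7) is exact. Taking $\theta$ small and rational shows that no $\gamma<1/2$ works for all semialgebraic problems. By case 2), $\gamma=1/2$ does not work for all convex Lipschitz problems. Both examples are nonsmooth, and we do not claim these sharpness statements within the class of differentiable errors.

## IV. Proofs of the Main Results

Below, $K$ denotes a constant that may change from line to line, and $\kappa=2-\overline\beta>0$. Standard facts on subdifferentials and polytopes are taken from [14].

### A. Proof of Theorem 1

The classical one-cycle estimate loses $C^2\eta_m^2$, which is not summable here. We show that, up to a term proportional to $s(g_m)$, this loss comes from an oscillation in $\mathcal V$ that does not accumulate. The remaining term is controlled by applying (6) to long stretches of the trajectory.

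The splitting into $\mathcal V$ and $\mathcal V^\perp$ is a variant of the $\mathcal{VU}$-decomposition [15]. That such oscillations stay bounded for finitely many update directions is the content of the perceptron cycling theorem [16]. Cancellation in weighted averages of subgradients was studied in [17].

*Lemma 1:* Let $z\in\Omega^*$ and $Q=\partial E(z)$.

1) $\mathcal V$ is a linear subspace, $F$ is nonempty, compact, and convex, and neither depends on $z$.

2) There is $\rho>0$, independent of $z$, such that $E(w)-E^*\ge\rho\|P(w-z)\|$ for all $w$, where $P$ is the orthogonal projection onto $\mathcal V$.

3) If $0$ is a convex combination, with positive weights, of points $a^i\in Q$, then all $a^i$ lie in $\mathcal V$. Moreover, $Q\cap\mathcal V$ is a face of $Q$.

4) If (6) holds at one minimizer, it holds at all of them, with $K$ uniform on bounded subsets of $\Omega^*$.

*Proof:* The set $Q=\sum_j\partial E_j(z)$ is convex and contains $0$. Hence $\mathcal V$ is a subspace, and $F$ is nonempty, compact, and convex. Let $z'\in\Omega^*$. From (5) and $E(z)=E(z')$,
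$$D_{z'}(g)=D_z(g)+\langle\Sigma g,z-z'\rangle. \tag{10}$$
If $\pm ta\in Q$ with $t\neq0$, the subgradient inequality at $z'$ gives $\langle a,z'-z\rangle=0$, and therefore $\pm ta\in\partial E(z')$. Thus $\mathcal V$ is independent of $z$ and orthogonal to $z-z'$. By (10), $F$ is independent of $z$ as well. This proves 1).

The convex set $Q$ contains small positive and negative multiples of a basis of $\mathcal V$. It therefore contains a ball of $\mathcal V$ of some radius $\rho>0$ centered at $0$. Maximizing the subgradient inequality over this ball gives 2), and $P(w-z)$ does not depend on $z$. If $\mathcal V=\{0\}$, any $\rho$ will do.

If $\sum_i\lambda_ia^i=0$, then $-\lambda_ia^i=\sum_{l\ne i}\lambda_la^l+\lambda_i\cdot0\in Q$, so $a^i\in\mathcal V$. Next, let $c\in\mathcal V$ be a proper convex combination of $a,b\in Q$. For small $t>0$ we have $-tc\in Q$, and $0$ is a convex combination of $a,b,-tc$ with positive weights. Hence $a,b\in\mathcal V$, which proves 3).

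Finally, averaging (10) shows that the bracket in (6) at $z$ is at most $1+\|z-z'\|$ times the bracket at $z'$. This proves 4). ∎

For a given $z\in\Omega^*$, write
$$D_m=D_z(g_m),\qquad s_m=s(g_m),\qquad v_m=P(w_m-z),\qquad u_m=w_m-z-v_m.$$
The first inequality below is the basic estimate of [2] and [1, Lemma 1], with the gap $D_m$ retained.

*Lemma 2:* For every $m$,
$$\|w_{m+1}-z\|^2\le\|w_m-z\|^2-2\eta_mD_m-\eta_m(\kappa\Gamma_m-2\delta_m), \tag{11}$$
$$\|u_{m+1}\|^2\le\|u_m\|^2-2\eta_mD_m+2\eta_ms_m(\|v_m\|+2C\eta_m). \tag{12}$$

*Proof:* Let $y_j$ be the point at which example $j$ is presented in cycle $m$, and write $i\prec j$ if example $i$ comes earlier in that cycle. Then
$$\|y_j-w_m\|\le\eta_m\sum_{i\prec j}C_i\le C\eta_m.$$
Since $g_{m,j}\in\partial E_j(y_j)$, the $j$th supremum in (5) is attained at $y_j$. Thus
$$\sum_j\langle g_{m,j},y_j-z\rangle=D_m+\sum_j\big(E_j(y_j)-E_j(z)\big). \tag{13}$$
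The last sum is at least $\Gamma_m-\eta_m\sum_{i\prec j}C_iC_j$. Expanding the squared distance at each of the $J$ steps gives
$$\|w_{m+1}-z\|^2\le\|w_m-z\|^2-2\eta_m(D_m+\Gamma_m)+\eta_m^2\Big(2\sum_{i\prec j}C_iC_j+\sum_jC_j^2\Big).$$
The final bracket is at most $C^2$, so (4) yields (11).

Now let $a\in F$ attain the minimum defining $s_m$. Since $a_j\in\partial E_j(z)$, (13) implies
$$\sum_j\langle g_{m,j}-a_j,y_j-z\rangle\ge D_m.$$
Insert $y_j-z=u_m+v_m+(y_j-w_m)$ and use $\Sigma a\in\mathcal V$ and $u_m\perp\mathcal V$. This gives
$$\langle\Sigma g_m,u_m\rangle\ge D_m-s_m(\|v_m\|+C\eta_m).$$
Also $\|(I-P)\Sigma g_m\|=\|(I-P)\Sigma(g_m-a)\|\le s_m\le2C$. Expanding the square of $u_{m+1}=u_m-\eta_m(I-P)\Sigma g_m$ proves (12). ∎

We combine the two inequalities through a function that ignores small oscillations in $\mathcal V$. Set
$$B=\frac1\rho+\frac4C,\qquad R_0=B\Big(1+\frac2\kappa\Big),\qquad M=\frac{2+2CR_0}{\kappa},$$
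$$\Phi_\varepsilon(w)=\|(I-P)(w-z)\|^2+\max\{\|P(w-z)\|,R_0\varepsilon\}^2.$$
This function is nondecreasing in $\varepsilon$, and $0\le\Phi_\varepsilon(w)-\|w-z\|^2\le R_0^2\varepsilon^2$.

*Lemma 3:* If $\varepsilon\ge\delta_m$, then
$$\Phi_\varepsilon(w_{m+1})\le\Phi_\varepsilon(w_m)-2\eta_mD_m+2B(M+1)\,\varepsilon\,\eta_ms_m. \tag{14}$$

*Proof:* By Lemma 1 and (4),
$$\|v_m\|+2C\eta_m\le B(\Gamma_m+\varepsilon). \tag{15}$$
At least one of the following three cases occurs.

*Case 1: $\Gamma_m\ge M\varepsilon$.* The function
$$\Phi_\varepsilon(w)-\|w-z\|^2=\max\{R_0^2\varepsilon^2-\|P(w-z)\|^2,0\}$$
is $2R_0\varepsilon$-Lipschitz, and $\|w_{m+1}-w_m\|\le C\eta_m$. Hence (11) gives
$$\Phi_\varepsilon(w_{m+1})-\Phi_\varepsilon(w_m)\le-2\eta_mD_m-\eta_m\varepsilon(\kappa M-2-2CR_0)=-2\eta_mD_m.$$

*Case 2: $\|v_{m+1}\|>R_0\varepsilon$.* Since $\|v_{m+1}\|\le\|v_m\|+C\eta_m$, (15) gives $R_0\varepsilon<B(\Gamma_m+\varepsilon)$, that is, $\kappa\Gamma_m>2\varepsilon$. By (11),
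$$\Phi_\varepsilon(w_{m+1})=\|w_{m+1}-z\|^2\le\|w_m-z\|^2-2\eta_mD_m\le\Phi_\varepsilon(w_m)-2\eta_mD_m.$$

*Case 3: $\Gamma_m<M\varepsilon$ and $\|v_{m+1}\|\le R_0\varepsilon$.* Here $\Phi_\varepsilon(w_{m+1})=\|u_{m+1}\|^2+R_0^2\varepsilon^2$, while $\Phi_\varepsilon(w_m)\ge\|u_m\|^2+R_0^2\varepsilon^2$. Thus (14) follows from (12) and (15). ∎

The next lemma says that once the weights come close to a minimizer late in training, they stay close to it.

*Lemma 4:* Under the hypotheses of Theorem 1, let $Z\subset\Omega^*$ be bounded. There are $K,\bar\varepsilon>0$ such that, for all $z\in Z$, $0<\varepsilon\le\bar\varepsilon$, and $n\ge N(\varepsilon)$,
$$\sup_{m\ge n}\|w_m-z\|\le2\|w_n-z\|+K\big(\varepsilon+H(\varepsilon)^{1/(2-\theta)}\big). \tag{16}$$

*Proof:* Put $\varepsilon_k=2^{-k}\varepsilon$ and $n_k=\max\{n,N(\varepsilon_k)\}$. Then $n_0=n$, and $n_k\to\infty$ because all $\delta_m$ are positive. For $n_k\le m<n_{k+1}$, set $\varepsilon(m)=\varepsilon_k$. This sequence is nonincreasing, and $\varepsilon(m)\ge\delta_m$.

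Fix an integer $\ell>n$ and define $X\geq 0$ by
$$\Psi_m=\Phi_{\varepsilon(m)}(w_m)+2\sum_{i=n}^{m-1}\eta_iD_i,\qquad X^2=\max_{n\le m\le\ell}\Psi_m.$$
The constants below do not depend on $z$, $\varepsilon$, $n$, or $\ell$. Lemma 3 gives $\Psi_{m+1}\le\Psi_m+K\varepsilon(m)\eta_ms_m$. Hence
$$X^2\le\|w_n-z\|^2+R_0^2\varepsilon^2+K\sum_k\varepsilon_k\sum_{m\in I_k}\eta_ms_m, \tag{17}$$
where $I_k$ is the set of integers in $[n_k,n_{k+1})\cap[n,\ell)$.

Consider a nonempty block $I_k=\{a,\dots,b-1\}$, and let $T=\sum_{I_k}\eta_m$. By the definition of $X$,
$$\sum_{I_k}\eta_mD_m\le X^2,\qquad\Big\|\sum_{I_k}\eta_m\Sigma g_m\Big\|=\|w_a-w_b\|\le2X.$$
Applying (6) with the weights $\eta_m/T$, we obtain
$$\sum_{I_k}\eta_ms_m\le KT^{1-\theta}(X^{2\theta}+X^\theta). \tag{18}$$

To bound $T$, sum (11) over the block. This gives $\kappa\sum_{I_k}\eta_m\Gamma_m\le X^2+2\varepsilon_kT$. By the Cauchy–Schwarz inequality and (4),
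$$T^2\le|I_k|\sum_{I_k}\eta_m^2\le K|I_k|(X^2+\varepsilon_kT).$$
Thus either $T\le X^2/\varepsilon_k$ or $T\le2K\varepsilon_k|I_k|$. Since $|I_k|\le N(\varepsilon_{k+1})$, in both cases
$$\varepsilon_kT^{1-\theta}\le K\varepsilon_k\big(\varepsilon_kN(\varepsilon_{k+1})\big)^{1-\theta}+\varepsilon_k^\theta X^{2-2\theta}. \tag{19}$$
The function $N$ is nonincreasing, so
$$\varepsilon_k\big(\varepsilon_kN(\varepsilon_{k+1})\big)^{1-\theta}\le16\int_{\varepsilon_{k+2}}^{\varepsilon_{k+1}}\big(tN(t)\big)^{1-\theta}dt.$$
Moreover, $\sum_k\varepsilon_k^\theta\le K\varepsilon^\theta$. Writing $H=H(\varepsilon)$, we conclude from (18) and (19) that the last term of (17) is at most
$$K(H+\varepsilon^\theta X^{2-2\theta})(X^{2\theta}+X^\theta).$$
Since $X^{2\theta}\le X^\theta+X^2$, this is at most
$$K(H+\varepsilon^\theta)X^2+KHX^\theta+K\varepsilon^\theta X^{2-\theta}.$$

We have $H(\varepsilon)\to0$ as $\varepsilon\to0$, so $\bar\varepsilon$ can be chosen to make the first term at most $X^2/4$. By Young's inequality, the second term is at most $X^2/4+KH^{2/(2-\theta)}$, and the third is at most $X^2/4+K\varepsilon^2$. Substitution in (17) gives
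$$X^2\le4\|w_n-z\|^2+K\big(\varepsilon^2+H^{2/(2-\theta)}\big).$$
Letting $\ell\to\infty$ proves (16). ∎

*Proof of Theorem 1:* Lemma 4, applied to any minimizer, shows that $\{w_m\}$ is bounded.

Next, $\liminf\Gamma_m=0$. Otherwise $\kappa\Gamma_m-2\delta_m$ would eventually exceed a positive constant, and summing (11) would contradict $\sum\eta_m=\infty$, which follows from (3) and (4). Hence a subsequence of $\{w_m\}$ converges to some $w^*\in\Omega^*$.

Apply (16) with $z=w^*$, let $n\to\infty$ along this subsequence, and then let $\varepsilon\to0$. This gives $w_m\to w^*$. Consequently $\Gamma_m\to0$, and $\eta_m\to0$ by (4). Since $\|w^{mJ+i}-w_m\|\le C\eta_m$ for $0\le i\le J$, the whole sequence converges to $w^*$.

If $\theta=1$, then $H(\varepsilon)=\varepsilon$. If $\delta_m=O(m^{-\gamma})$, then $N(t)=O(t^{-1/\gamma})$ as $t\to0$. Thus $H(1)$ is finite when $(1/\gamma-1)(1-\theta)<1$, which is (7). ∎

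### B. Proof of Theorem 2

We use two published facts.

- Compact subanalytic sets are globally subanalytic. The globally subanalytic sets include the semialgebraic sets and are closed under Boolean operations, products, and projections [18]. In particular, this class of sets and functions is preserved by taking zero sets, distances, and maxima over compact sets of the class.
- The Łojasiewicz inequality [19, Theorem 6.4] applies to continuous nonnegative subanalytic functions $\phi,\psi$ on a compact subanalytic set. It states that if $\psi^{-1}(0)\subset\phi^{-1}(0)$, then $\phi\le K\psi^\theta$ for some $K>0$ and $\theta\in(0,1]$.

*Proof of 1):* Define $\tilde D$ as in (5), with each supremum restricted to $\|y-z\|\le r$. Then $0\le\tilde D\le D_z$, and $\tilde D$ is continuous and subanalytic on $\mathcal G$. By convexity of the $E_j$, it has the same zeros as $D_z$. It follows that $F$ and $s$ are subanalytic.

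It suffices to prove (6) with $\tilde D$ in place of $D_z$. By Carathéodory's theorem, applied to the vectors $(s(g),\tilde D(g),\Sigma g)\in R^{d+2}$, we need only consider combinations of $d+3$ tuples, with zero weights allowed. On the product of $\mathcal G^{d+3}$ and the simplex of weights, the functions
$$\phi=\sum_i\lambda_is(g^i),\qquad\psi=\sum_i\lambda_i\tilde D(g^i)+\Big\|\sum_i\lambda_i\Sigma g^i\Big\|$$
are continuous and subanalytic.

Suppose that $\psi=0$. Every $g^i$ with $\lambda_i>0$ then satisfies $D_z(g^i)=0$, so $\Sigma g^i\in\partial E(z)$. Since $\sum_i\lambda_i\Sigma g^i=0$, part 3) of Lemma 1 gives $\Sigma g^i\in\mathcal V$. Thus these $g^i$ lie in $F$, and $\phi=0$. The Łojasiewicz inequality now yields (6).

*Proof of 2):* Put $\theta=1-1/q$, or $\theta=1$ if $L=0$. Since $s$ is bounded, exponent $1$ implies every smaller exponent. For $g\in\mathcal G$, let $a_j$ be the projection of $g_j$ onto $\partial E_j(z)$, and set $b_j=\|g_j-a_j\|\le2C$.

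If $b_j>0$, the unit vector $e=(g_j-a_j)/b_j$ satisfies $E_j'(z;e)=\langle a_j,e\rangle$. Testing (5) at $y=z+te$ and using (8), we get
$$D_z(g)\ge tb_j-Lt^q\qquad(0\le t\le r).$$
If $L=0$, take $t=r$. Otherwise take $t=cb_j^{1/(q-1)}$, where the constant $c>0$ is so small that $t\le r$ and $Lc^{q-1}\le1/2$. In either case,
$$\sum_jb_j\le KD_z(g)^\theta. \tag{20}$$

By Lemma 1, $Q\cap\mathcal V$ is a face of the polytope $Q=\partial E(z)$, and it contains $0$. Faces of polytopes are exposed. Hence there is $h\in R^d$ such that $\langle h,\cdot\rangle$ is nonnegative on $Q$ and vanishes there exactly on $Q\cap\mathcal V$. If $Q\subset\mathcal V$, take $h=0$.

At each vertex $a$ of the polytope $\prod_j\partial E_j(z)$, either $\langle h,\Sigma a\rangle>0$ or $a\in F$. After scaling $h$, we therefore have $s(a)\le\langle h,\Sigma a\rangle$ at all vertices. Since $s$ is convex, this holds on the whole polytope. Together with (20), it gives
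$$s(g)\le\langle h,\Sigma g\rangle+(1+\|h\|)\sum_jb_j\le\langle h,\Sigma g\rangle+KD_z(g)^\theta.$$
Average this inequality with the weights $\lambda_i$. Concavity of $t^\theta$ and the bound $\|\sum_i\lambda_i\Sigma g^i\|\le C$ then give (6). ∎

### C. Proof of Theorem 3

In case 1), Theorem 2 provides an exponent $\theta>0$, and Theorem 1 applies with $\gamma_0=(1-\theta)/(2-\theta)<1/2$.

In case 2), fix $z\in\Omega^*$. Near $z$, only the pieces active at $z$ contribute to the maximum. Thus $\partial E_j(z)$ is the convex hull of their gradients, and first-order expansion of these pieces gives (8) with $q=2$. Hence $\theta=1/2$, and the threshold in (7) is $1/3$.

In case 3), the same argument gives (8) with $L=0$, so $\theta=1$. ∎

### D. Proof of Theorem 4

Here $N(t)\le c_2^2/t^2$, so $H(\varepsilon)\le K\varepsilon^\theta$. By Theorem 1, the weights converge to some $w^*$. In particular, they and their projections onto $\Omega^*$ are bounded.

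For large $m$, put $\varepsilon=c_2m^{-1/2}$ and $T=\sum_{i=m}^{2m-1}\eta_i$. By (4), $T\ge c\sqrt m$ for a constant $c>0$. Summing (11) gives
$$\kappa\sum_{i=m}^{2m-1}\eta_i\Gamma_i\le K+2\varepsilon T.$$
Hence $\Gamma_n\le Km^{-1/2}$ for some $n\in[m,2m)$. Let $z$ be the projection of $w_n$ onto $\Omega^*$. Since $n\ge N(\varepsilon)$, (9) and (16) give
$$\sup_{i\ge2m}\|w_i-z\|\le K\big(m^{-\alpha/2}+m^{-\theta/(4-2\theta)}\big).$$
The same bound holds for $\|w^*-z\|$. This proves the rate for $\{w_i\}$. It extends to the whole sequence because the iterates of cycle $i$ lie within $C\eta_i\le K(\|w_i-w^*\|+\delta_i)$ of $w_i$.

If the $E_j$ are subanalytic on every ball, apply the Łojasiewicz inequality to $\operatorname{dist}(\cdot,\Omega^*)$ and $E-E^*$ on a ball containing the iterates. This gives (9) on that ball, which is all that the proof uses. If they are piecewise linear, then $\theta=1$, and Hoffman's error bound for linear inequalities [20] gives (9) with $\alpha=1$. ∎

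## V. Verification of Sharpness

This section proves Theorem 5. In both examples $J=1$, $C=3$, and $E^*=0$. We construct runs satisfying
$$c\,\delta_m\le9\eta_m\le\delta_m,\qquad E(w_m)\le K\delta_m \tag{21}$$
for some $c>0$. Such a run is an instance of (2). Indeed, $\delta_m\le E(w_m)-E_m^{lev}\le(K+1)\delta_m$, so
$$\beta_m=\frac{9\eta_m}{E(w_m)-E_m^{lev}}\in\Big[\frac{c}{K+1},1\Big].$$

### A. A Planar Problem at the Critical Exponent

Let $p=1/\theta$ and $q=1/(1-\theta)$, so that $\gamma(1+q)\le1$. For $w=(u,v)\in R^2$, define
$$E(u,v)=|v|+\max_{|t|\le1}\{tv-2|t|^p-u\,t|t|^{p-1}\}.$$
This function is convex and $3$-Lipschitz, and it is semialgebraic for rational $\theta$. It is coercive because $E\ge\max\{|v|,|u|-2\}$, and it vanishes on $[-2,2]\times\{0\}$.

For $|u|\le1$ and $0<|v|\le1$, put $b=2+u\operatorname{sgn}v$. The maximizing $t$ has the sign of $v$ and modulus $(|v|/(pb))^{q-1}$. Thus $|v|\le E\le|v|+|v|^q$, and part 2) of Theorem 2, applied at the origin, shows that the problem has exponent $\theta$. At these points $E$ is differentiable, with
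$$\partial_uE=-\operatorname{sgn}(v)\Big(\frac{|v|}{pb}\Big)^{q},\qquad\partial_vE=\operatorname{sgn}(v)\Big[1+\Big(\frac{|v|}{pb}\Big)^{q-1}\Big].$$

Let $\tau_m=(m+m_0)^{-\gamma}$ and $\delta_m=36\tau_m$, with $m_0$ large. Below, $o(1)$ denotes quantities that tend to zero as $m_0\to\infty$, uniformly in $m$. We start at $u_0=0$ and enforce $v_m=(-1)^m\lambda_m\tau_m$, with $\lambda_m\in\{1,2\}$, by taking
$$\eta_m=\frac{\lambda_m\tau_m+\lambda_{m+1}\tau_{m+1}}{|\partial_vE(w_m)|}=(\lambda_m+\lambda_{m+1}+o(1))\tau_m.$$
As long as $|u_m|\le1/2$, we have $\tau_m\le\eta_m\le4\tau_m$ and $E(w_m)\le4\tau_m$, so (21) holds. Moreover,
$$u_{m+1}=u_m+(-1)^m\eta_m\Big(\frac{\lambda_m\tau_m}{pb_m}\Big)^q,\qquad\frac32\le b_m\le\frac52.$$

In a *rising phase*, choose $\lambda_m=2$ for even $m$ and $\lambda_m=1$ for odd $m$. Two consecutive steps inside such a phase increase $u$ by at least
$$3p^{-q}\big[(4/5)^q-(2/3)^q+o(1)\big]\tau_m^{1+q}\ge c\,\tau_m^{1+q}.$$
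In a *falling phase*, interchange the two values of $\lambda_m$. Two consecutive steps then decrease $u$ by at least the same amount.

Use a rising phase until $u>1/4$, then a falling phase until $u<-1/4$, and repeat. Each single step, including a step at a change of phase, moves $u$ by $o(1)$. Hence $|u_m|\le1/2$ throughout. Every phase ends because $\sum\tau_m^{1+q}=\infty$. Therefore $\{u_m\}$ does not converge, which proves case 1). ∎

### B. A Convex Problem With the Schedule $m^{-1/2}$

As in the counterexample of [12], we use infinitely many affine pieces tilted in different directions.

Let $\sigma_k=\sigma/(k+1)$ for $k\ge0$, where $\sigma\in(0,1)$ is small. On the unit sphere of $R^4$, caps of radii $\sqrt{2\sigma_k}$ have total measure at most $K\sum_k\sigma_k^{3/2}$. For small $\sigma$, this is less than the measure of the sphere. We can therefore choose unit vectors $e_k$ successively so that $\|e_k-e_l\|^2\ge2\sigma_l$ for $l<k$. Since $\sigma_k$ decreases,
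$$(1+\sigma_l)\langle e_l,e_k\rangle\le(1+\sigma_l)(1-\sigma_l)\le1\qquad(k\ne l). \tag{22}$$

The numbers $d_k=\sigma_k/(3+3\sigma_k)$ are at most $1/6$ and have infinite sum. Choose signs $\xi_k\in\{-1,1\}$ so that the partial sums of $\sum\xi_kd_k$ stay in $[-1,1]$, exceed $1/2$ infinitely often, and fall below $-1/2$ infinitely often. For $(u,v)\in R\times R^4$, define
$$\ell_k(u,v)=(1+\sigma_k)\langle e_k,v\rangle-\tfrac13\sigma_k2^{-k}(2+\xi_ku),$$
$$E(u,v)=\max\Big\{\|v\|,\ |u|-2,\ \sup_k\ell_k(u,v)\Big\}.$$
This function is convex, $3$-Lipschitz, nonnegative, and coercive. For $|u|\le1$, the following pair of steps is available.

1) At $(u,0)$ we have $E=0$, and the piece $\|v\|$ is active. Thus $(0,-e_k)$ is a subgradient, and the rate $2^{-k}$ leads to $(u,2^{-k}e_k)$.

2) At that point $\ell_k\ge2^{-k}$, whereas all other pieces are at most $2^{-k}$ by (22). Thus $\nabla\ell_k$ is a subgradient, and the rate $2^{-k}/(1+\sigma_k)$ leads to $(u+4^{-k}\xi_kd_k,0)$.

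Start at the origin and, for $k=0,1,\dots$, perform this pair $4^k$ times. Stage $k$ moves $u$ monotonically by $\xi_kd_k$. Hence $u$ remains in $[-1,1]$ and does not converge.

During stage $k$, we have
$$\tfrac23\,4^k\le m+1\le\tfrac83\,4^k,\qquad 2^{-k-1}\le\eta_m\le2^{-k},\qquad E(w_m)\le2^{1-k}.$$
Thus (21) holds with $\delta_m=36(m+1)^{-1/2}$, which proves case 2). ∎

## VI. Conclusion

We have given a priori conditions under which online training with the dynamic learning rate of [1] converges to a single global minimizer. For convex Lipschitz subanalytic errors, the schedule $m^{-1/2}$ suffices and yields a polynomial rate for the weights. For piecewise linear errors, every vanishing nonsummable schedule suffices. Neither statement requires coercivity, differentiability, a fixed order of the examples, or information about limit points. For problems with exponent $\theta<1$, the critical decay exponent is exactly $(1-\theta)/(2-\theta)$. We have not determined whether the rate in Theorem 4 is optimal in general.
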